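\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Mh}{\widehat M}
\newcommand{\mse}{\operatorname{mse}}
\newcommand{\bias}{\operatorname{bias}^2}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tO}{\widetilde O}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1: #2.}\ }

\title{\bf\Large The Computational Price of Removing Model Bias\\ in Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Bradley-Terry-Luce (BTL) model, the bias of the maximum-likelihood estimator can be reduced at no cost in the error rate or in computation. A further systematic error arises when the model is wrong. The class of strongly stochastically transitive (SST) matrices drops the parametric assumption and has the same minimax squared error as BTL up to logarithms, namely $\tO(d)$ for $d$ items. Whether an efficient estimator attains this rate has been open since 2015. We give a negative answer in the low-degree polynomial model. We construct a prior on SST matrices, of total variance $d^{1+\Omega(1)}$, under which polynomials of degree $d^{\Omega(1)}$ do asymptotically no better than ignoring the data. They cannot remove a constant fraction of the squared bias even when allowed a mean squared error of $d^{1.98}$. We also show that the gap is small. We give a polynomial-time estimator with error $\tO(d^{15/14})$, improving on the previous exponent $7/6$.
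\end{abstract}

\section{Introduction}

Leagues, leaderboards and preference surveys all use the outcomes of pairwise comparisons to estimate how likely each item is to beat each other item. Such estimates should be accurate, free of systematic error, and cheap to compute.

Wang, Shah and Ravi~\cite{wsr} showed that these goals are compatible under the BTL model. Enlarging the constraint set of the maximum-likelihood estimator (MLE) lowers its bias, preserves its minimax rate, and leaves the optimization convex. They asked how far such improvements in the bias-accuracy tradeoff extend to other models.

Any guarantee of this kind assumes that the parametric model is correct. If it is not, the fitted probabilities have an error that more data cannot remove. Shah, Balakrishnan, Guntuboyina and Wainwright~\cite{sbgw} proved that, for transitive data, removing this model bias is \emph{statistically} almost free. Their estimator searches over all rankings, and they left open whether an efficient estimator can match it. This paper addresses that question.

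\subsection{SST model and least squares estimation}

There are $d$ items, and item $i$ beats item $j$ with probability $M_{ij}=1-M_{ji}$. As in the league format of~\cite{wsr}, we observe $k$ independent comparisons of each pair. The matrix $M$ is \emph{strongly stochastically transitive} (SST) if there is a total order $\succ$ on the items such that
\[
i\succ j\quad\Longrightarrow\quad M_{il}\ge M_{jl}\ \text{ for every item } l .
\]
The order is unknown. The class contains the BTL model, the Thurstone model, and every model $M_{ij}=F(\theta_i-\theta_j)$ with $F$ a symmetric distribution function.

We use two facts from~\cite{sbgw} as background. First, some SST matrices are at squared Frobenius distance $\Omega(d^2)$ from every BTL or Thurstone matrix. Second, already for $k=1$, least squares over the SST class has expected squared Frobenius error $O(d\log^2d)$. For $k=1$, an error of order $d$ is unavoidable even under BTL.

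\subsection{Metrics}

\paragraph{Accuracy and bias.} For an estimator $\Mh$ we write
\[
\mse(\Mh;M)=\E_M\|\Mh-M\|_F^2,\qquad \bias(\Mh;M)=\|\E_M\Mh-M\|_F^2 .
\]
The paper~\cite{wsr} measures bias in the maximum norm. We use the Frobenius norm for both metrics, so that $\bias\le\mse$.

\paragraph{Computation.} An estimator has \emph{degree} $D$ if each of its entries is a real polynomial of degree at most $D$ in the binary outcomes. Low-degree estimators capture win counts, subgraph counts, power iteration and related methods. They are a standard model for computational lower bounds in estimation~\cite{hs,sw}.

\begin{table}[t]
\centering
\begin{tabular}{llll}\toprule
Estimator & Computation & Squared bias & Mean squared error\\\midrule
Empirical frequencies & degree $1$ & $0$ & $\widetilde\Theta(d^2)$\\
Least squares~\cite{sbgw} & search over rankings & $\tO(d)$ & $\tO(d)$\\
Previous best~\cite{lm,pcv2} & polynomial time & $\tO(d^{7/6})$ & $\tO(d^{7/6})$\\
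Theorem~\ref{thm:ub} & polynomial time & $\tO(d^{15/14})$ & $\tO(d^{15/14})$\\
Any (Theorem~\ref{thm:lb}) & degree $\le d^{c}$ & \multicolumn{2}{l}{$\bias\ge d^{1+1/3000}$ \ or \ $\mse>d^{1.98}$}\\\bottomrule
\end{tabular}
\caption{Worst-case behavior over SST matrices when $k$ is a sufficiently large power of $\log d$. A tilde hides powers of $\log d$.}\label{tab}
\end{table}

\subsection{Contribution I: A statistical-computational gap}

\begin{theorem}[Lower bound; Informal]
There is a prior on SST matrices under which no estimator of degree $d^c$ improves asymptotically on the prior mean, whose error exceeds $d^{1+1/3000}$. Any such estimator that halves the squared bias of the prior mean has mean squared error above $d^{1.98}$.
\end{theorem}

Under this prior, least squares removes almost all of the error of the prior mean. A low-degree estimator must either keep almost all of the bias or be nearly as noisy as the raw data.

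\subsection{Contribution II: A polynomial-time estimator and its guarantee}

\begin{theorem}[Upper bound; Informal]
A polynomial-time estimator has mean squared error $\tO(d^{15/14})$ on every SST matrix.
\end{theorem}

This reduces the excess over the minimax rate from a factor $d^{1/6}$ to a factor $d^{1/14}$. Table~\ref{tab} summarizes the results.

\subsection{Related work}

Bias reduction within parametric models is studied in~\cite{wsr} and, for general estimating equations, in~\cite{lin}. The survey~\cite{fang} covers recent work on the BTL model.

For SST matrices, polynomial-time estimators have attained the error exponents $7/4$~\cite{chatterjee}, then $3/2$~\cite{sbgw,cm}, then $5/4$~\cite{mpw}. Liu and Moitra~\cite{lm} reached $d^{7/6+o(1)}$, and Pilliat, Carpentier and Verzelen~\cite{pcv2} reached $\tO(d^{7/6})$. The latter is the best previous bound that we know. Several neighboring problems have no computational gap. These include bivariate isotonic estimation when one of the two orders is known~\cite{lm,pcv1} and estimation of a single level set~\cite{gcv}. The paper~\cite{gcv} also discusses the conjectured gap for the full matrix. The planted-clique lower bound of~\cite{bern} concerns adaptation to easy instances and does not exclude the minimax rate. We know of no earlier computational lower bound above that rate.

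Our lower bound uses the cumulant method of Schramm and Wein~\cite{sw}. That method was applied to graphons in~\cite{lg} and combined with conditioning on latent variables in~\cite{egv}. Hiding a direction by matching moments is familiar from~\cite{dks}. The new step is to match moments within the monotonicity constraints.

Our algorithm takes three tools from~\cite{lm,pcv1,pcv2}: comparing rows by nonnegative weighted sums, screening columns by nearby block averages, and peeling off rows along a principal component. The new parts are a potential function that couples progress on rows and columns, and a projection step that uses the eigenvalue decay of monotone matrices.

\section{Main results}

\subsection{Bias}

\begin{theorem}\label{thm:lb}
Let $c=5\cdot10^{-5}$. For all sufficiently large $d$ there is a distribution $\Pi$ on $d\times d$ SST matrices, with
\[
V_d:=\E_\Pi\|M-\E_\Pi M\|_F^2\ \ge\ 2d^{1+1/3000},
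\]
such that the following hold uniformly over $1\le k\le d^c$ and all estimators $\Mh$ of degree at most $d^c$.
\begin{enumerate}
\item[(a)] $\E_\Pi\mse(\Mh;M)\ge(1-o(1))V_d$.
\item[(b)] If $\E_\Pi\mse(\Mh;M)\le d^{1.98}$, then $\E_\Pi\bias(\Mh;M)\ge(1-o(1))V_d$.
\end{enumerate}
\end{theorem}

The factor $1-o(1)$ matters. A polynomial could miss the minimax rate merely because it approximates sorting poorly. Here the estimator may depend on $\Pi$, which reveals the coarse order of the items, and it still explains a vanishing fraction of the variance. The theorem is unconditional for low-degree estimators. For arbitrary polynomial-time algorithms it is evidence and not a proof, since low-degree predictions are known to fail in some algebraically structured problems~\cite{zswb,bhjk}. The proof is in Appendix~\ref{app:lb}.

\subsubsection{Intuition for Theorem~\ref{thm:lb}}

Split the items into a stronger half (rows) and a weaker half (columns). Split each half into $K$ groups of size $m$. Start from a staircase that is constant on each of the $K^2$ cells and has steps of order $h\asymp1/K$. Mark a hidden fraction $\alpha$ of each group. In a hidden fraction $K^{-1/2}$ of the cells, add $h$ to the entries whose row and column are both marked. With $N=m\alpha^2$, this perturbation has squared norm of order $dN/K^{3/2}$. It exceeds the minimax rate when $N\gg K^{3/2}$.

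A statistic of degree $p$ has squared signal-to-noise ratio about $N(Nh^2)^p$ for deciding whether a cell was perturbed. For $p\le3$ this is large whenever $N\gg K^{3/2}$, so the instance described so far is easy. For $p\ge4$ it is small when $N\ll K^{8/5}$.

We therefore cancel the signal in degrees up to three. Marked items are very rare, so tiny changes to the unmarked items can offset their moments. The difficulty is that the changed rows must remain totally ordered. We use a chain in $\R^K$ whose points determine every cubic polynomial, and reweight it. This yields hard instances in the window $K^{3/2}\ll N\ll K^{8/5}$.

\subsection{Accuracy}

\begin{theorem}\label{thm:ub}
There are an absolute constant $C$ and a polynomial-time estimator $\Mh$ such that, for all sufficiently large $d$, all $k\ge(\log d)^C$ and every SST matrix $M$,
\[
\mse(\Mh;M)\le d^{15/14}(\log d)^C .
\]
\end{theorem}

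The proof, in Appendix~\ref{app:ub}, applies to any bivariate isotonic matrix with two unknown permutations. The condition on $k$ serves only for sample splitting. The same rate holds under the Poisson sampling of~\cite{mpw,pcv2} with one comparison per pair on average.

The estimator refines partial orders on the rows and columns in rounds. A poor column order dilutes the signal available for comparing rows, and conversely. We show that at every entry, the remaining error can be charged to whichever of the two directions is less diluted. If the error is above $d^{15/14}$, then a block sum or a spectral test makes progress in that direction.

\section{Conclusions and discussions}

Dropping the parametric assumption costs only logarithmic factors in accuracy when computation is free. For low-degree estimators it costs a polynomial factor, and in polynomial time it costs at most $\tO(d^{1/14})$.

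Three questions remain. First, our exponents do not match, and we did not optimize the constant $1/3000$. The lower bound is asymptotic and says little about tournaments of practical size. Second, a reduction from a standard hardness assumption would extend it to all efficient algorithms. Third, our hard instances let each cell vary separately. The minimax rate may still be efficiently attainable when $M_{ij}=F(\theta_i-\theta_j)$ for a single unknown monotone $F$.

\appendix

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Throughout, $C$ denotes an absolute constant that may change from line to line, and $d$ is sufficiently large. The lemmas are proved in Appendix~\ref{app:lblem}.

\subsection{Notation and preliminaries}

\paragraph{(i) Parameters.} Set
\[
K=\lfloor d^{20/2851}\rfloor,\quad m=\Big\lfloor \frac d{2K}\Big\rfloor,\quad n=mK,\quad h=\frac1{32K},\quad \rho=K^{-1/2},\quad \varepsilon=K^{-20},\quad \alpha=K^{-70}.
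\]
Then $n\sim d/2$ and $N:=m\alpha^2=\Theta(K^{31/20})$. Let $D=\lfloor d^c\rfloor$.

\paragraph{(ii) Cumulants.} For a function $\mu$ on the subsets of a finite set $\Omega$, with $\mu(\emptyset)=1$, let
\begin{equation}\label{eq:cum}
\kappa(\mu)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mu(B),
\end{equation}
where $\mathcal P$ ranges over the partitions of $\Omega$. This is the coefficient of $\prod_{e\in\Omega}x_e$ in $\log\sum_B\mu(B)\prod_{e\in B}x_e$. Hence it vanishes if $\mu$ \emph{factorizes}, meaning that $\mu(B)=\mu(B\cap S)\mu(B\setminus S)$ for all $B$ and some fixed $\emptyset\ne S\subsetneq\Omega$. If $|\Omega|=t+1$, then $\sum_{\mathcal P}(|\mathcal P|-1)!\le(t+1)^t$. When $\mu$ lists the mixed moments of some random variables, $\kappa(\mu)$ is their joint cumulant. The next lemma is a form of the bound of~\cite{sw}.

\begin{lemma}\label{lem:sw}
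Let $T$ be bounded and let $M_e\in[1/2,3/4]$ be finitely many random variables. Given these, let $Y_e\sim\mathrm{Bernoulli}(M_e)$ be independent. Let $\kappa_H$ be the joint cumulant of $T$ and $(M_e)_{e\in H}$. Every polynomial $f$ of degree at most $D$ satisfies
\[
\big(\E[Tf(Y)]\big)^2\le\E[f(Y)^2]\sum_{|H|\le D}6^{|H|}\kappa_H^2 .
\]
\end{lemma}

\paragraph{(iii) A chain that determines cubic polynomials.}

\begin{lemma}\label{lem:chain}
There is a set $\mathcal A\subset[-\eta,-\varepsilon]^K$, with $|\mathcal A|=O(K^3)$ and $\eta=O(K^{-17})$, that has two properties.
\begin{enumerate}
\item[(a)] Of any two points of $\mathcal A$, one exceeds the other by at least $\varepsilon$ in every coordinate.
\item[(b)] For $y\in\{0,1\}^K$ and $p\in\{1,3\}$, there is a signed measure $\lambda_y^p$ on $\mathcal A$, of total variation $O(K^{21p})$, such that $\int Q\,d\lambda_y^p=Q(y)$ for all polynomials $Q$ of degree at most $p$.
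\end{enumerate}
\end{lemma}

\subsection{Complete proof}

\step{1}{Construct the prior}
Let $\pi$ be uniform on $\mathcal A$. For $y\in\{0,1\}^K$ put
\[
\pi_y=\pi+\alpha(\delta_y-\lambda_y^3).
\]
Since $\alpha K^{63}=K^{-7}$, this is a probability measure that gives mass at least $1/(2|\mathcal A|)$ to each point of $\mathcal A$. It gives mass $\alpha$ to $y$, and its moments of order at most three equal those of $\pi$. Define
\[
\phi_y(y)=0,\qquad \phi_y(a)=\alpha\,\frac{\lambda^1_y(a)-\pi(a)}{\pi_y(a)}\quad(a\in\mathcal A).
\]
Then $|\phi_y|=O(\alpha K^{24})$.

Designate $n$ items as rows and $n$ others as columns. Divide each set into $K$ groups of size $m$. We write $I$ for the group of row $i$ and $J$ for the group of column $j$, and we call $(I,J)$ a \emph{cell}. Draw independent $z_{IJ}\sim\mathrm{Bernoulli}(\rho)$. Let $z^i=(z_{IJ'})_{J'\le K}$ for a row and $z^j=(z_{I'J})_{I'\le K}$ for a column. Given $z$, draw $A_v\sim\pi_{z^v}$ independently for each row or column $v$, and set
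\[
u_v=\mathbf 1\{A_v\notin\mathcal A\},\qquad \bar u_v=u_v-\alpha,\qquad \phi_v=\phi_{z^v}(A_v).
\]
By construction,
\begin{equation}\label{eq:match}
\E[\bar u_v\mid z]=\E[\phi_v\mid z]=0,\qquad
\E[\bar u_vA_v\mid z]=\E[\phi_vA_v\mid z]=\alpha\Big(z^v-\int a\,d\pi(a)\Big).
\end{equation}
Row $i$ beats column $j$ with probability
\begin{equation}\label{eq:M}
M_{ij}=\tfrac12+3h(I+J)+hX_{ij},\qquad
X_{ij}=z_{IJ}(\bar u_i\bar u_j-\phi_i\phi_j)+\alpha A_{i,J}+\alpha A_{j,I}.
\end{equation}
The remaining $d-2n$ items always lose to rows and columns. Comparisons between two rows, two columns, or two remaining items are fair coin flips. This defines $\Pi$.

\step{2}{Verify that $M$ is SST}
Put $\xi_v=(1-u_v)A_v$, so that $A_v=u_vz^v+\xi_v$. Then
\[
X_{ij}=z_{IJ}(u_iu_j+\alpha^2-\phi_i\phi_j)+\alpha\xi_{i,J}+\alpha\xi_{j,I}.
\]
Order the rows of a group by $\xi_i$, which lies in the chain $\mathcal A\cup\{0\}$. Rows with equal $\xi_i$ are identical. When $\xi_i$ moves up, the term $\alpha\xi_{i,J}$ gains at least $\alpha\varepsilon$ and $u_i$ does not decrease. The term $\phi_i\phi_j$ changes by $O(\alpha^2K^{48})=o(\alpha\varepsilon)$. So $X_{ij}$ increases for every $j$.

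Since $|X_{ij}|\le3/2$, the rows of a higher group dominate those of a lower group, and the entries~\eqref{eq:M} lie in $[1/2,3/4]$. The columns are ordered in the same way. Now rank the rows first, in decreasing order of their entries. Rank the columns next, in increasing order of their entries, and the remaining items last. This order shows that $M$ is SST.

\step{3}{Decompose the conditional moments}
For a list $\mathbf J=(J_1,\dots,J_l)$ of coordinates, possibly with repetitions, write $a^{\mathbf J}=\prod_r a_{J_r}$. Define
\[
\psi_v(s,s',\mathbf J)=\E[\bar u_v^{\,s}\phi_v^{s'}A_v^{\mathbf J}\mid z].
\]

\begin{lemma}\label{lem:mom}
We can write $\psi_v=\psi^0+\psi_v^1+\psi_v^2$ with the following properties.
\begin{itemize}
\item $\psi^0=\mathbf 1\{s=s'=0\}\int a^{\mathbf J}d\pi$. In particular, $\psi^0$ does not depend on $z$, and $|\psi^0|\le\rho^l$.
\item $\psi_v^1$ depends on $z$ only through $z^v_{J_1},\dots,z^v_{J_l}$, and $|\psi_v^1|\le3\alpha\prod_r(z^v_{J_r}+\rho)$.
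\item $\psi_v^2$ depends on $z$ only through $z^v$, and $|\psi_v^2|\le\alpha\rho^l/K$.
\end{itemize}
Moreover, $\psi_v^1=\psi_v^2=0$ when $s=s'=l=0$.
\end{lemma}

\step{4}{Bound a single cumulant}
Fix a row $i_0$ and a column $j_0$, and let $T=T_{i_0j_0}=z_{I_0J_0}\bar u_{i_0}\bar u_{j_0}$. Consider $t\ge1$ row-column comparisons, viewed as edges of a bipartite multigraph. A \emph{labeling} $G$ assigns to each edge $(i,j)$ one of the variables
\[
z_{IJ}(\bar u_i\bar u_j-\phi_i\phi_j),\qquad A_{i,J},\qquad A_{j,I}.
\]
In the first case the edge is \emph{joint} and is \emph{owned} by both endpoints. In the other two cases it is \emph{pendant} and is owned by $i$ or by $j$, respectively. We add a \emph{root} edge $(i_0,j_0)$ that carries $T$ and is owned by both endpoints. Let $\kappa(G)$ be the joint cumulant of these $t+1$ variables.

The \emph{cell graph} has as edges the distinct cells that contain an edge of $G$ or the root. Its vertices are the groups of those cells. We use the following counts:
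\begin{itemize}
\item $l$ is the number of pendant edges;
\item $w$ is the number of owners other than $i_0$ and $j_0$;
\item the cell graph has $g+2$ vertices, $q+1$ edges and $\gamma+1$ components, so $g\le q+\gamma$.
\end{itemize}

\begin{lemma}\label{lem:cum}
(a) If $\kappa(G)\ne0$, then $w+l\le5t/4$. \ (b) $|\kappa(G)|\le(Ct)^t\alpha^{w+2}\rho^{q+1}K^{-\gamma}$.
\end{lemma}

\step{5}{Sum the cumulants}
We have $\kappa_\emptyset=\E T=0$. For a set $H$ of $t\ge1$ comparisons, multilinearity gives $\kappa_H=h^t\sum_G\alpha^l\kappa(G)$, a sum over its $3^t$ labelings. Therefore $\kappa_H^2\le3^th^{2t}\sum_G\alpha^{2l}\kappa(G)^2$.

We count labeled lists of $t$ comparisons by their \emph{pattern}. A pattern records the labels and the repetition indices in $[k]$. It also records which rows, columns, row groups and column groups coincide, including those of the root. There are at most $(3k)^t(t+1)^{4t}$ patterns. Each is realized by at most $K^gm^{w+l}$ lists, because at most $w+l$ items other than $i_0,j_0$ occur. Since $K^g\rho^{2q}K^{-2\gamma}\le1$, Lemma~\ref{lem:cum} gives
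\[
\sum_{|H|\le D}6^{|H|}\kappa_H^2\le\rho^2\alpha^4\sum_{t=1}^D\big(CkD^6h^2N^{5/4}\big)^t\le\rho^2\alpha^4 .
\]
The last inequality holds because $h^2N^{5/4}=O(K^{-1/16})$ and $kD^6\le d^{7c}=o(K^{1/16})$. By Lemma~\ref{lem:sw},
\begin{equation}\label{eq:corr}
|\E[T_{ij}f]|\le\rho\alpha^2\sqrt{\E f^2}
\end{equation}
for every row $i$, column $j$ and polynomial $f$ of degree at most $D$. This remains true if $f$ also uses the other comparisons. They are independent of everything above, and averaging over them does not increase $\E f^2$.

\step{6}{Deduce the theorem}
We have $\E T_{ij}^2=\rho\alpha^2(1-\alpha)^2$ and
\begin{equation}\label{eq:rem}
\E(X_{ij}-T_{ij})^2=O\big(\alpha^4K^{96}+\alpha^2(\alpha+\eta^2)\big)=o(\rho\alpha^2).
\end{equation}
Only the row-column block and its transpose are random. Hence
\[
V_d=(2+o(1))\,n^2h^2\rho\alpha^2=\Theta(dK^{1/20})=\Theta(d^{1+1/2851}).
\]

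Suppose that $\E_\Pi\mse\le d^{1.98}$. Put $f_{ij}=(\Mh_{ij}-\frac12-3h(I+J))/h$ and $\bar f_{ij}=\E[f_{ij}\mid M]$. Summing over rows $i$ and columns $j$, we get $\sum\E f_{ij}^2=O(d^{1.98}K^2)=o(n^2)$. By~\eqref{eq:corr} and Cauchy--Schwarz,
\[
\sum\E[T_{ij}\bar f_{ij}]=\sum\E[T_{ij}f_{ij}]=o(n^2\rho\alpha^2).
\]
Thus $\sum\E(\bar f_{ij}-T_{ij})^2\ge(1-o(1))n^2\rho\alpha^2$. By~\eqref{eq:rem} and the triangle inequality, the same bound holds with $X_{ij}$ in place of $T_{ij}$. Multiply by $h^2$, and repeat the argument for $1-\Mh_{ji}$. This proves (b). Part (a) follows, because $\mse\ge\bias$ and $V_d\le d^{1.98}$. \qed

\subsection{Proofs of lemmas}\label{app:lblem}

\subsubsection{Proof of Lemma~\ref{lem:sw}}
We may take $f$ multilinear. Write $\partial_H$ for the mixed derivative in the variables of $H$. The moment-cumulant identity
\[
\E\Big[T\prod_{e\in S}M_e\Big]=\sum_{H\subseteq S}\kappa_H\,\E\prod_{e\in S\setminus H}M_e
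\]
gives $\E[Tf(Y)]=\E[Tf(M)]=\sum_{|H|\le D}\kappa_H\E[\partial_Hf(M)]$. The expansion $f(Y)=\sum_H\partial_Hf(M)\prod_{e\in H}(Y_e-M_e)$ has conditionally orthogonal terms, and $M_e(1-M_e)\ge1/6$. So $\E f(Y)^2\ge\sum_H6^{-|H|}(\E\,\partial_Hf(M))^2$. Cauchy--Schwarz completes the proof.

\subsubsection{Proof of Lemma~\ref{lem:chain}}
Let $w_1,\dots,w_R$ be the vectors of nonnegative integers with $K$ coordinates and sum at most $3$, so that $R=O(K^3)$. Take
\[
\mathcal A=\{\varepsilon(w_t-4(t+sR)\mathbf 1):\ 1\le t\le R,\ 0\le s\le3\},\qquad \eta=16R\varepsilon .
\]
The integers $t+sR$ are distinct and the coordinates of $w_t$ lie in $[0,3]$. This proves (a).

For (b), the function $x\mapsto Q(\varepsilon(w_t-4Rx\mathbf 1))$ is a polynomial of degree at most three. Its values at $x=t/R+s$, for $s=0,\dots,3$, are values of $Q$ on $\mathcal A$. Lagrange extrapolation to $x=0$ expresses $Q(\varepsilon w_t)$ in terms of them, with bounded coefficients. Newton's forward-difference formula for $\widetilde Q(x)=Q(\varepsilon x)$ reads
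\[
Q(y)=\sum_{\|w\|_1\le p}\ \prod_J\binom{y_J/\varepsilon}{w_J}\,\Delta^w\widetilde Q(0).
\]
It has $O(K^p)$ terms, with coefficients $O(\varepsilon^{-p})$. Each difference is a bounded combination of the values $Q(\varepsilon w_t)$. The resulting total variation is $O((K/\varepsilon)^p)$.

\subsubsection{Proof of Lemma~\ref{lem:mom}}
Write $y=z^v$. There are four cases.

\emph{Case $s=s'=0$.} If $l\le3$, then $\psi_v=\psi^0$. If $l\ge4$, take $\psi_v^1=\alpha y^{\mathbf J}$ and $\psi_v^2=-\alpha\int a^{\mathbf J}d\lambda_y^3$. Then $|\psi_v^2|\le C\alpha K^{63}\eta^l\le\alpha\rho^l/K$.

\emph{Case $s\ge1$, $s'=0$.} Here
\[
\psi_v=\alpha\big((1-\alpha)^s-(-\alpha)^s\big)y^{\mathbf J}+(-\alpha)^s\psi_v(0,0,\mathbf J).
\]
Take $\psi_v^2=(-\alpha)^s\psi_v^2(0,0,\mathbf J)$, and let $\psi_v^1$ be the rest.

\emph{Case $s=0$, $s'=1$, $l\le1$.} By~\eqref{eq:match}, $\psi_v=\psi_v(1,0,\mathbf J)$, and we use the previous case.

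\emph{All other cases with $s'\ge1$.} Take $\psi_v^2=\psi_v$. Only points of $\mathcal A$ contribute, so $|\psi_v|\le(C\alpha K^{24})^{s+s'}\eta^l$. Since $s+s'\ge2$ or $l\ge2$, this is at most $\alpha\rho^l/K$.

\subsubsection{Proof of Lemma~\ref{lem:cum}}
\emph{Part (a).} The joint edges and the root form a multigraph on the owners. A \emph{cluster} is one of its components, together with the pendant edges owned there. Given $z$, different clusters are independent.

Consider a cluster that does not contain the root, has at most three edges, and whose joint edges form a tree (possibly a single vertex). We claim that the conditional moment of every subset $B$ of its edges is free of $z$.
\begin{itemize}
\item If $B$ has no joint edge, this holds because the first three moments of $\pi_y$ do not depend on $y$.
\item Otherwise the joint edges of $B$ form a forest with at least two leaves. If some leaf owns no pendant edge of $B$, the moment is zero by the first part of~\eqref{eq:match}.
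\item In the remaining case, $B$ is one joint edge with one pendant edge at each end. The two terms of the joint edge then cancel, by the second part of~\eqref{eq:match}.
\end{itemize}
So if such a cluster exists, the moments factorize and $\kappa(G)=0$.

Otherwise there are at most $t/4$ tree clusters without the root. Each has one more owner than joint edges. Every other cluster has at most as many owners outside $\{i_0,j_0\}$ as joint edges. Hence $w\le(t-l)+t/4$.

\emph{Part (b).} Let $B$ be a set of edges, possibly including the root. Choose one of the two terms for each joint edge in $B$, and condition on $z$. The mixed moment of $B$ becomes
\begin{equation}\label{eq:mu}
\mu(B)=\sum_{\text{choices}}\pm\,\E\Big[\prod_{e\in B\text{ not pendant}}z_e\ \prod_{\text{owners }v}\psi_v(s_v,s'_v,\mathbf J_v)\Big].
\end{equation}
Here $z_e$ is the variable of the cell of $e$. The integers $s_v$ and $s'_v$ count the chosen factors $\bar u_v$ and $\phi_v$, and $\mathbf J_v$ lists the pendant edges of $B$ owned by $v$.

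Call an owner \emph{lone} if it owns only pendant edges in $G$. Introduce a complex variable $\sigma_v$ for each lone owner. Introduce also a complex variable $\theta_\Gamma$ for each of the $\gamma$ components $\Gamma$ of the cell graph that avoid the root. Set $\sigma_v=1$ and $\theta_\Gamma=1$ in all other cases. In~\eqref{eq:mu}, replace $\psi_v$ by
\[
\psi^0+\sigma_v\big(\psi_v^1+\theta_{\Gamma(v)}\psi_v^2\big),
\]
where $\Gamma(v)$ is the component containing the group of $v$. Through~\eqref{eq:cum} this defines a polynomial $F(\sigma,\theta)$, and $F(\mathbf 1,\mathbf 1)=\kappa(G)$.

The polynomial $F$ vanishes when any one of its variables is zero. If $\sigma_v=0$, the factor of $v$ is free of $z$, so the edges of $v$ factor out of $\mu$. If $\theta_\Gamma=0$, the factors from $\Gamma$ involve only cells with both groups in $\Gamma$. All other factors involve only cells with a group outside $\Gamma$. By independence, $\mu$ again factorizes.

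Now let $|\sigma_v|\le1/\alpha$ and $|\theta_\Gamma|\le K$. By Lemma~\ref{lem:mom}, each modified factor is at most $5\prod_r(z^v_{J_r}+\rho)$ in modulus. It carries an additional factor $\alpha$ if $s_v+s'_v\ge1$, and it equals $1$ if $v$ owns no edge of $B$. Also $\E(z_e+\rho)^r\le3^r\rho$ for $r\ge1$. Therefore
\[
|\mu(B)|\le C^{|B|}\,\alpha^{\#\{\text{endpoints of non-pendant edges of }B\}}\,\rho^{\#\{\text{cells of }B\}}.
\]
Let $w_0$ be the number of lone owners. By~\eqref{eq:cum}, $|F|\le(Ct)^t\alpha^{w+2-w_0}\rho^{q+1}$ on this polydisc. The maximum principle, applied to the polynomial $F/(\prod\sigma_v\prod\theta_\Gamma)$, gains the factor $\alpha^{w_0}K^{-\gamma}$ at $(\mathbf 1,\mathbf 1)$.

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

The notation of this appendix is independent of Appendix~\ref{app:lb}. The lemmas are proved in Appendix~\ref{app:ublem}.

\subsection{Notation and preliminaries}

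\paragraph{(i) Setting.} Pad $M$ with zero rows and columns so that its side is a power of two $n<2d$. Under unknown orders of its rows and columns, $M$ is nondecreasing in both indices. In the analysis we index rows and columns by their ranks in these orders. We write $M_i$ for row $i$, and we extend $M$ to $\mathbb Z^2$ by taking the nearest entry.

A \emph{copy} is a matrix $Y$ with independent entries in $[0,1]$ and mean $M$. Two comparisons per pair provide one copy. Let $L=\log_2n$ and $\tau=C_0\sqrt L$, with $C_0$ a large constant. We write $A\lesssim B$ if $A\le L^CB$ for an absolute constant $C$. Every definition and statement for rows has a counterpart for columns.

Each fresh copy is used for $n^{O(1)}$ computations that are determined by earlier copies. By Hoeffding's inequality, each linear form in the noise that we use is at most $\tau/2$ times the norm of its coefficients. With probability at least $1-n^{-2}$, all these bounds hold, as does the bound~\eqref{eq:cov} below. We work on this event.

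\paragraph{(ii) Tests.} A \emph{row test} is a nonnegative unit vector $w\in\R^n$. Applied to a fresh copy, it declares row $i'$ to be above row $i$ whenever $\langle Y_{i'}-Y_i,w\rangle>\tau$. All declarations are correct. Let $\pi(i)$ be the \emph{position} of row $i$ in a total order that extends the declarations made so far.

An integer interval $[s,t]$ is \emph{resolved} if it is not contained in $[1,n]$, or if $\langle M_t-M_s,w\rangle>2\tau$ for some test applied so far. In the second case, all rows $\le s$ have been declared below all rows $\ge t$. In both cases,
\begin{equation}\label{eq:pos}
i\le s\ \Rightarrow\ \pi(i)<t,\qquad i\ge t\ \Rightarrow\ \pi(i)>s .
\end{equation}
An interval that contains a resolved interval is resolved. By~\eqref{eq:pos}, the interval between $i$ and $\pi(i)$ is unresolved.

\paragraph{(iii) Ladders.} These objects appear only in the analysis. Let $a(i)$ be the largest $a\in\{1,2,4,\dots\}$ for which $[i-4a,i+4a]$ is unresolved, with $a(i)=1$ if there is none. Let $m_\pm(i)$ be the smallest power of two $t\ge2a(i)$ for which $i\pm[t,4t]$ is resolved. Put $m(i)=\max m_\pm(i)\le n/4$, and let $\epsilon(i)$ be a sign that attains the maximum.

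The \emph{type} of $i$ is $(a,m,\epsilon)=(a(i),m(i),\epsilon(i))$. Its \emph{ladder} consists of the \emph{rungs}
\[
D_0=i-\epsilon\,(a,2a],\qquad D_r=i+\epsilon\,(2^{r-1}a,2^ra]\quad(1\le r\le\log_2(m/a)).
\]
Let $\mathcal F(i)$ consist of the intervals $[i-4t,i+4t]$ and $i\pm[t,4t]$, for all powers of two $t\le n$. Let $\omega(i)=O(L)$ be the number of unresolved intervals in $\mathcal F(i)$. For columns we write $b(j)$, $m'(j)$, $E_r$ and $\omega'(j)$.

\begin{lemma}\label{lem:ladder}
Let $3\le i\le n-2$ have type $(a,m,\epsilon)$.
\begin{enumerate}
\item[(a)] All rungs lie in $[1,n]$. If $|D_r|\ge2$ and $D_r$ is not the last rung, then $D_r\cup D_{r+1}$ lies in an unresolved member of $\mathcal F(i)$.
\item[(b)] Rows at positions $\ge i+4m$ are above all rungs, and rows at positions $\le i-4m$ are below all rungs.
\item[(c)] Any $m$ consecutive integers contain at most $16a$ rows of this type.
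\end{enumerate}
\end{lemma}

\paragraph{(iv) Potential.} Define
\begin{gather*}
\osc(i,j)=M_{i+a(i),\,j+b(j)}-M_{i-a(i),\,j-b(j)},\\
\Psi=\sum_{i,j}\osc(i,j)^2,\qquad \Phi=\sum_{i,j}\osc(i,j)^2\big(1+\omega(i)+\omega'(j)\big).
\end{gather*}
The quantities $\osc$, $\omega$ and $\omega'$ never increase as tests are added, and $\Psi\le\Phi\lesssim\Psi\le n^2$.

\begin{lemma}\label{lem:final}
Sort a fresh copy by the current row and column positions. Soft-threshold its two-dimensional Haar coefficients at level $\tau$~\cite{dj}, undo the sorting, and clip to $[0,1]$. The result satisfies $\|\Mh-M\|_F^2\lesssim\Psi+n$.
\end{lemma}

\subsection{The estimator}

The estimator runs $L^{C_1}$ rounds, for a large constant $C_1$, and then applies Lemma~\ref{lem:final}. Each round generates row tests as below, generates column tests symmetrically, applies them all, and updates the positions. If the declarations are ever inconsistent, it outputs the constant matrix $1/2$.

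For a power of two $\ell\le n$, the \emph{column block} $J$ of length $\ell$ is the set of columns with positions in $((J-1)\ell,J\ell]$. Row blocks are defined in the same way.

\begin{enumerate}
\item \emph{Block sums.} The normalized indicator of every column block, of every length, is a test.

\item \emph{Screening.} Do the following for all powers of two $m,\ell\le n$ and $h\in[n^{-2},1]$. Compute the means $\hat\mu(I,J)$ of a fresh copy over row blocks $I$ of length $m$ and column blocks $J$ of length $\ell$. \emph{Keep} the pair $(I,J)$ if
\[
\min_{I'\ge I+9,\ J'\ge J+9}\hat\mu(I',J')-\max_{I'\le I-9,\ J'\le J-9}\hat\mu(I',J')\ge h/2 .
\]
An empty minimum is $1$ and an empty maximum is $0$.

\item \emph{Spectral tests.} For each $(m,\ell,h,I)$, let $R$ be the union of the row blocks $I-4,\dots,I+4$. Let $K$ be the number of blocks $J$ for which $(I,J)$ is kept. A copy $Y$ gives vectors $Z_i\in\R^K$, for $i\in R$, with coordinates $Z_{iJ}=\ell^{-1/2}\sum_{j\in J}Y_{ij}$. A nonzero nonnegative vector in $\R^K$ is identified with the test obtained by making it constant on each block and normalizing. From two fresh copies we form
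\[
\widehat\Sigma=\tfrac12(Z^\top PZ'+Z'^\top PZ),
\]
where $P$ restricts to the current set of rows and subtracts their mean.

For each pivot $p\in R$, start with all of $R$ and repeat the following $CL^2$ times. Take a top unit eigenvector of $\widehat\Sigma$, and output its positive and negative parts as tests $w$. Using a fresh copy, delete the rows with $|\langle Z_i-Z_p,w\rangle|>3\tau$ for either of these tests.

Then form $\widehat\Sigma$ once more, and let $Q_r$ project onto its top $r$ eigenvectors. Using a fresh copy, output the positive part of $Q_r(Z_i-Z_{i'})$ for all $r\le K$ and $i,i'\in R$.
\end{enumerate}

Different choices of $(m,\ell,h,I,p)$ share the same copies. So a round uses $O(L^2)$ copies and polynomial time.

\begin{lemma}\label{lem:screen}
For each $(m,\ell,h)$, at most $Ch^{-1}(n/m+n/\ell)$ pairs are kept.
\end{lemma}

\begin{lemma}\label{lem:spec}
Fix $(m,\ell,h,I)$ and let $\Theta_i=\E Z_i$. Let $U^-,U^+\subseteq R\cap[s,t]$ each contain at least $a$ rows, with $U^-$ entirely below $U^+$. Suppose that the averages of $\Theta_i$ over $U^+$ and $U^-$ are at squared distance at least $S$. If
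\[
\min\Big\{S,\ \frac{aS}{\sqrt{mK}+K},\ \frac{aS^5}{m}\Big\}\ge L^{C_2}
\]
for a sufficiently large absolute constant $C_2$, then some spectral test resolves $[s,t]$.
\end{lemma}

\subsection{Complete proof}

Consider a round that starts with $\Psi=xn$, where $x\ge L^{C_3}n^{1/14}$ and $C_3$ is large. The constants hidden in $\lesssim$ in Steps 1--4 do not depend on $C_3$. We show that $\Phi$ decreases by an amount $\gtrsim\Phi$.

\step{1}{Charge each entry to one direction}
Discard the pairs $(i,j)$ with $\osc(i,j)<1/n$ or with an index in $\{1,2,n-1,n\}$. They contribute $O(n)$ to $\Psi$.

For a remaining pair, let $\overline M(D,E)$ be the average of $M$ over a rung $D$ of $i$ and a rung $E$ of $j$. Among the four pairs formed from $D_0,D_1$ and $E_0,E_1$, two have averages that differ by at least $\osc(i,j)$. From each of these two, walk to the pair of last rungs. At each move, advance by one rung in a ladder whose current relative size, $|D|/m(i)$ or $|E|/m'(j)$, is no larger than the other. This is always possible, because a last rung has the largest relative size, $1/2$. The two walks make at most $4L$ moves. So one move changes $\overline M$ by at least $h$, where $h$ is the power of two with $h\le\osc(i,j)/(4L)<2h$.

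Classify the pairs by $h$, the types of $i$ and $j$, and the direction and rung indices of this move. There are $L^{O(1)}$ classes. Take the class that contributes most to $\Psi$. By symmetry, assume that its move advances the row ladder.

Next group the rows by the number of their pairs in the class, up to a factor of two. We obtain a set $\mathcal R$ of $n_1$ rows and, for each $i\in\mathcal R$, a set $\mathcal C_i$ of $n_2$ columns, such that all these pairs are in the class and
\begin{equation}\label{eq:mass}
n_1n_2h^2\gtrsim xn .
\end{equation}
Let $(a_0,m)$ and $(b_0,m')$ be the scales in the two types. Say that the move goes from $D_r$ to $D_{r+1}$ at the column rung $E(j)$. Put $a=|D_r|\ge a_0$, $b=|E(j)|\ge b_0$ and $\alpha=a/m$. The rule of the walk gives $\alpha\le b/m'$.

Let $g_i\ge0$ be the average row of $M$ on the higher of $D_r,D_{r+1}$ minus the average row on the lower. As a function of the column, $g_i$ has total variation at most $2$. Its mean on $E(j)$ is at least $h$ for each $j\in\mathcal C_i$.

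\step{2}{Count rows and columns}
By Lemma~\ref{lem:ladder}(c), $\nu:=n_1m/(na_0)\le16$. Put $y=x/\nu\gtrsim x$. The same lemma lets us select $q_0=\lceil n_2/(320b_0)\rceil$ columns of $\mathcal C_i$ at mutual distance at least $20m'$. By~\eqref{eq:mass},
\begin{equation}\label{eq:q0}
\alpha bq_0h^2\gtrsim y .
\end{equation}
We have $g_i\le M_{i+m}-M_{i-m}$ coordinatewise. So Lemma~\ref{lem:ladder}(c) gives $\sum_{i\in\mathcal R}g_i\le32a_0$ in every coordinate. There are at most $16b_0n/m'$ columns of the given type. Hence $n_1n_2h\le512\,a_0b_0n/m'$, and by~\eqref{eq:mass},
\begin{equation}\label{eq:tv}
abh/m'\gtrsim x .
\end{equation}
In particular $a\ge2$. By Lemma~\ref{lem:ladder}(a), the two rungs of each $i\in\mathcal R$ lie in an unresolved interval $F_i\in\mathcal F(i)$.

\step{3}{Find kept blocks that carry the signal}
We claim that there are a block length $\ell$, an integer $q\ge1$ and a number $\beta\in[\alpha,1]$ with
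\begin{equation}\label{eq:par}
\alpha\beta q\ell h^2\gtrsim y,\qquad qh\le16,\qquad \alpha\beta mh\gtrsim x,
\end{equation}
for which the following holds. Let $i\in\mathcal R$, and let $I$ be the row block of length $m$ whose range of positions contains the integer $i$. Then there are $q$ column blocks $J$ of length $\ell$ such that
\begin{equation}\label{eq:active}
(I,J)\text{ is kept}\qquad\text{and}\qquad\sum_{j\in J}g_i(j)\ge\beta\ell h/9 .
\end{equation}
For each selected column $j$, fix $j^*\in E(j)$ with $g_i(j^*)\ge h$.

\emph{Case $q_0h\le16$.} Take $\ell=m'$, $\beta=b/m'$ and $q=q_0$. By Lemma~\ref{lem:ladder}(b), the columns of $E(j)$ have positions within $4m'$ of $j$. They meet at most nine blocks, so one of these blocks has sum at least $bh/9$. Different selected columns give different blocks.

\emph{Case $q_0h>16$.} Let $p=\lfloor q_0h/16\rfloor$. Every $p$th point $j^*$, taken in increasing order, delimits at least $8/h$ consecutive stretches. On fewer than $4/h$ of them does $g_i$ vary by more than $h/2$. On each of the others, $g_i\ge h/2$ throughout.

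Take $\beta=1$ and $q=1/h$, and let $\ell$ be the power of two in $(2pm',4pm']$. Consider one of these good stretches, arising from selected columns $j_1<j_2$. By Lemma~\ref{lem:ladder}(b), all positions in $[j_1+4m',j_2-4m']$ hold columns of the stretch. Since $j_2-j_1\ge20pm'$, this range contains a block of length $\ell$. We take the first such block, and associate it with $j_1$.

In both cases, \eqref{eq:par} follows from~\eqref{eq:q0} and~\eqref{eq:tv}. It remains to check that the chosen pairs are kept. Let $j$ be the selected column associated with $J$. In both cases, the blocks $J'\ge J+9$ have positions at least $j+4m'$, and the blocks $J'\le J-9$ have positions at most $j-4m'$. The analogous statement holds for $I$ and $i$. By Lemma~\ref{lem:ladder}(b), the noiseless screening statistic is therefore at least $g_i(j^*)\ge h$.

From~\eqref{eq:par} we also get
\begin{equation}\label{eq:ell}
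\alpha\beta\ell h\gtrsim x .
\end{equation}
Hence $h\sqrt{m\ell}\gtrsim x$. Every block mean then has error at most $\tau/\sqrt{m\ell}\le h/4$, which proves the claim.

\step{4}{Resolve $F_i$ for half of the rows}
Each $I$ corresponds to at most $16a_0$ rows of $\mathcal R$. By Lemma~\ref{lem:screen} and Markov's inequality, at least half of the rows $i\in\mathcal R$ have
\[
K\lesssim\frac{a_0}{n_1h}\Big(\frac nm+\frac n\ell\Big)=\frac1{\nu h}\Big(1+\frac m\ell\Big)\lesssim\frac{\alpha\beta m}{\nu x}\le\frac{\beta^2my}{x^2},
\]
where we used~\eqref{eq:par} and~\eqref{eq:ell}. Fix such a row, and put
\begin{equation}\label{eq:S}
S=q\beta^2\ell h^2/81\ \gtrsim\ y\beta/\alpha\ \gtrsim\ x .
\end{equation}

Any test with $\langle g_i,w\rangle>2\tau$ resolves $F_i$. By~\eqref{eq:active}, a single block gives $\langle g_i,w\rangle^2\ge S/q$, and the block of all columns gives $\langle g_i,w\rangle^2\ge Sq\ell/n$. Suppose that neither test resolves $F_i$. Then $q\gtrsim S$ and
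\[
n\gtrsim Sq\ell\ge\frac{S^2}{\beta^2h^2}\gtrsim\frac{S^2q^2}{\beta^2}\gtrsim\frac{S^4}{\beta^2}.
\]
Together with~\eqref{eq:S}, this gives
\[
\frac{aS^5}{m}=\alpha S^5\gtrsim y\beta S^4\gtrsim\frac{yS^6}{\sqrt n}\gtrsim\frac{x^7}{\sqrt n}\ge L^{7C_3}.
\]
Moreover, $aS\gtrsim y\beta m$, while $\sqrt{mK}+K\lesssim y\beta m/x$. The two rungs lie in $R$ by Lemma~\ref{lem:ladder}(b). Their averages of $\Theta$ are at squared distance at least $S$ by~\eqref{eq:active}. So Lemma~\ref{lem:spec} applies when $C_3$ is large, and a spectral test resolves $F_i$.

\step{5}{Iterate}
We have shown that $\omega(i)$ drops for at least half of the rows in $\mathcal R$. So $\Phi$ drops by at least $n_1n_2h^2/2\gtrsim\Psi\gtrsim\Phi$. Initially $\Phi\lesssim n^2$, and $\Psi$ never increases. After $L^{C_1}$ rounds, therefore, $\Psi\le L^{C_3}n^{15/14}$. Lemma~\ref{lem:final} now bounds the error on the good event. Its complement contributes at most $1$ to the mean squared error. \qed

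\paragraph{Poisson sampling.} Suppose instead that each pair is compared a $\mathrm{Poisson}(1)$ number of times. Thinning gives $L^{O(1)}$ independent samples. In each sample, record the first outcome for a pair, or zero if there is none, and divide by the probability that there is one. This gives copies whose entries are bounded by $L^{O(1)}$. Multiply $\tau$, and the quantity $\zeta$ in~\eqref{eq:cov}, by the corresponding powers of $L$, and clip $\hat\mu$ to $[0,1]$. The proof is then unchanged. The number of copies needed does not depend on $\tau$ or $\zeta$, which affect only $C_2$, $C_3$ and the logarithmic factor in the final bound.

\subsection{Proofs of lemmas}\label{app:ublem}

\subsubsection{Proof of Lemma~\ref{lem:ladder}}
By definition, $i+\epsilon[t,4t]$ is unresolved for every power of two $t\in[2a,m)$. For $r\ge2$, the choice $t=2^{r-1}a$ covers $D_r$ and the next rung. If $a\ge2$, the unresolved interval $[i-4a,i+4a]$ covers $D_0,D_1,D_2$. If $a=1$, then $D_0\cup D_1=\{i-2,i+2\}$. This proves (a).

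All rungs lie in $[i-m_-(i),\,i+m_+(i)]$, so (b) follows from~\eqref{eq:pos}.

For (c), say $\epsilon=+$. Suppose that two rows of this type satisfy $16a\le i'-i\le m$. Let $t$ be the power of two with $t\le i'-i-8a<2t$. Then $8a\le t<m$. So the unresolved interval $[i+t,i+4t]$ contains $[i'-8a,i'+8a]$, which is resolved. This is a contradiction.

\subsubsection{Proof of Lemma~\ref{lem:final}}
Let $\Delta_u=M_{u+a(u)}-M_{u-a(u)}$, so that $\sum_u\|\Delta_u\|^2\le\Psi$. Let $[s,t]$ be the interval between $i$ and $\pi(i)$, and put $\varrho(u)=\min(u-s,t-u)$. Since $[s,t]$ is unresolved, $a(u)\ge\max(1,\varrho(u)/8)$ on it. A unit step $[v,v+1]\subseteq[s,t]$ is thus covered by $[u-a(u),u+a(u)]$ whenever $|u-v|\le\varrho(v)/20$. It follows that, coordinatewise,
\[
0\le M_t-M_s\le C\sum_{u\in[s,t]}\frac{\Delta_u}{1+\varrho(u)} .
\]
By Cauchy--Schwarz,
\[
\|M_i-M_{\pi(i)}\|^2\le CL\sum_u\Big(\frac1{1+|u-i|}+\frac1{1+|u-\pi(i)|}\Big)\|\Delta_u\|^2 .
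\]
The sum over $i$ is at most $CL^2\Psi$, and the same holds for columns. So the sorted mean matrix $M'$ satisfies $\|M'-M\|_F^2\lesssim\Psi$.

Soft thresholding is $1$-Lipschitz, so we may now replace $M'$ by $M$. A Haar coefficient of $M$ on a dyadic square of side $s$ is at most $s$ times the range of $M$ on that square. These ranges sum to at most $1$ along each of the at most $2n/s$ diagonals of squares. So the coefficients $\theta$ have $\ell_1$ norm $O(nL)$. Each is estimated with error at most $\min(|\theta|,2\tau)$. The total squared error is therefore $O(\tau nL)$.

\subsubsection{Proof of Lemma~\ref{lem:screen}}
Let $\Lambda(I,J)\in[0,1]$ be the maximum in the screening rule. If $(I,J)$ is kept and $r\ge18$, then
\[
\Lambda(I+r,J+r)\ge\hat\mu(I+9,J+9)\ge\Lambda(I,J)+h/2 .
\]
So each diagonal contains at most $18(2/h+1)$ kept pairs. There are at most $n/m+n/\ell$ diagonals.

\subsubsection{Proof of Lemma~\ref{lem:spec}}
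For the current set of rows, let $\Sigma=\Theta^\top P\Theta$ and $V=\operatorname{tr}\Sigma$. Note that $|R|\le9m$.

\emph{Concentration.} Let $W=Z-\Theta$ and $W'=Z'-\Theta$. These have independent, centered, sub-Gaussian entries. For a fixed matrix $B$ of rank at most $K$, a net argument gives $\|BW\|\le C\|B\|\sqrt{K+L}$, with failure probability below any prescribed power of $1/n$.

Apply this to the projector onto the column space of $P\Theta$. It bounds the linear terms of $v^\top(\widehat\Sigma-\Sigma)v$ by $C\sqrt{(K+L)\,v^\top\Sigma v}$, for all unit $v$. Apply it also to $W'$, conditionally on $W$, with $B=W^\top P$. Since $\|W\|\le C\sqrt{m+K+L}$, this bounds the quadratic term. Hence
\begin{equation}\label{eq:cov}
\tfrac12\Sigma-\zeta\,\mathrm{Id}\preceq\widehat\Sigma\preceq\tfrac32\Sigma+\zeta\,\mathrm{Id},\qquad \zeta=CL(\sqrt{mK}+K).
\end{equation}

\emph{Eigenvalue decay.} Fix $\chi\ge1$. Split the current rows into a lower and an upper half. In each half, number the rows $e=1,2,\dots$ from the extreme inward, and group them by $\lfloor\log_{1+1/\chi}e\rfloor$. Let $e'$ be the first member of the group of $e$.

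For one coordinate, let $f(e)$ be the distance of row $e$ from the median of that coordinate. It is nonincreasing in $e$. Since $\#\{e:e'\le r\}\le(1+1/\chi)r$ for all $r$,
\[
\sum_e(f(e')-f(e))^2\le\sum_e\big(f(e')^2-f(e)^2\big)\le\frac1\chi\sum_ef(e)^2 .
\]
The sum of squares about a median is at most twice that about the mean. So $P\Theta$ is within squared Frobenius distance $2V/\chi$ of a matrix of rank $O(\chi L)$. Taking $\chi=4$ and then $\chi=1+\sqrt{V/\lambda}$ gives
\begin{equation}\label{eq:eig}
\|\Sigma\|\ge\frac V{CL},\qquad \#\{\text{eigenvalues of }\Sigma\text{ that are}\ge\lambda\}\le CL\big(1+\sqrt{V/\lambda}\big).
\end{equation}

\emph{Peeling.} Take a pivot $p\in U^-$. If a row $i\in U^-\cup U^+$ is deleted by a test $w$, then $|\langle\Theta_i-\Theta_p,w\rangle|>2\tau$, and $w$ resolves $[s,t]$. So assume that this never happens.

By~\eqref{eq:cov}, the top eigenvector $v$ of $\widehat\Sigma$ satisfies $v^\top\Sigma v\ge\|\Sigma\|/3-2\zeta$. Surviving rows satisfy $|\langle\Theta_i-\Theta_p,v\rangle|\le8\tau$. Deleting rows can only decrease $\Sigma$ in the semidefinite order. Computing the trace in a basis that contains $v$, we get
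\[
V_{\rm new}\le\Big(1-\frac1{CL}\Big)V+2\zeta+64\tau^2|R| .
\]
Initially $V\le n^2$. After $CL^2$ repetitions, $V\lesssim m+\zeta$.

\emph{Projection.} Put $\lambda=aS/24$, which is at least $2\zeta$ by hypothesis. Let $Q$ project onto the eigenvectors of the final $\widehat\Sigma$ with eigenvalue above $\lambda$, and let $r$ be its rank. By~\eqref{eq:cov}, unit vectors in the range of $Q$ have $v^\top\Sigma v\ge\lambda/3$. So~\eqref{eq:eig} gives
\[
r\lesssim1+\sqrt{m/(aS)} .
\]
Unit vectors in the kernel of $Q$ have $v^\top\Sigma v\le3\lambda$. Let $g$ be the difference between the averages of $\Theta_i$ over $U^+$ and $U^-$. Since $\Sigma\succeq\frac a2gg^\top$, we get $\|g-Qg\|^2\le6\lambda/a=S/4$, and so $\|Qg\|^2\ge3S/4$. By convexity, there are $i\in U^+$ and $i'\in U^-$ such that $\delta=\Theta_i-\Theta_{i'}$ has $\|Q\delta\|^2\ge3S/4$.

Let $w$ be the positive part of $Q(Z_i-Z_{i'})$. Since $\delta\ge0$,
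\[
\langle w,\delta\rangle\ge\langle Q(Z_i-Z_{i'}),\delta\rangle\ge\|Q\delta\|^2-\tau\|Q\delta\|,\qquad \|w\|\le\|Q\delta\|+\tau\sqrt r .
\]
Therefore
\[
\frac{\langle w,\delta\rangle}{\|w\|}\gtrsim\min\Big\{\sqrt S,\ \frac S{\sqrt r}\Big\}\gtrsim\min\Big\{\sqrt S,\ \Big(\frac{aS^5}m\Big)^{1/4}\Big\}.
\]
For large $C_2$ the left side exceeds $2\tau$, and so $w$ resolves $[s,t]$.

\end{document}
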